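# Linkage Attacks and the Average Error of Private High-Order Marginals: A Polynomial-Time Sanitizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a database with $n$ records, $c$ attributes and $v$ possible values per entry. In a linkage attack, an adversary who knows $m$ random values of a random record tries to locate that record in $D$. Narayanan and Shmatikov, and then Merener, gave conditions under which the attack succeeds. We ask what can be published safely when it fails.

We give a polynomial-time $(\varepsilon,\delta)$-differentially private sanitizer for the $m$-way counts of an arbitrary database. Suppose that every record has at least $m^2$ non-null values, and that the attack succeeds with probability at most $p$ even when told how many non-null values the target has. Then the distribution of the adversary's auxiliary information is released with expected $\ell_1$ error $O(m^{2/3}(cvn\xi)^{1/6}\sqrt p)$, where $\xi=\ln(1/\delta)/\varepsilon^2$. No assumption is made on correlations between attributes.

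For binary databases with $c,\xi\le n^{o(1)}$, this releases the contingency tables of any order up to $(2/3-\eta)\log_2 n$, for fixed $\eta>0$, with vanishing average error. At order $\log_2 n$ no private sanitizer can do so. The method also answers $m$-way conjunctions with root mean square error $\alpha$ from $O(m^4\sqrt{c\xi}/\alpha^3)$ records in polynomial time. All errors are averaged over the choice of attributes, and the output is a synopsis rather than a set of synthetic records.

**Keywords.** Linkage attack, differential privacy, contingency tables, sparsity, long tail

## 1 Introduction

A few values of a record are often enough to find it in a de-identified database. Narayanan and Shmatikov [17] demonstrated this on the Netflix data. Merener [16] repaired their analysis and proved that $O(\log n)$ random values suffice for every sparse database. He also expressed the success probability of the attack as the expected reciprocal of the number of candidates [16, Theorem 11].

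Behind these results lies the trade-off between privacy and utility, and they describe only one side of it. If $m$ values single out the records, then the $m$-way statistics are unsafe to publish. If $m$ values leave many candidates, we have learned only that one attack fails. We would like to conclude that those statistics can be published, efficiently, with protection against every attack.

This article proves such a conclusion. The main contribution is a differentially private sanitizer that runs in time polynomial in $n$, $c$ and $v$ for every order $m$ (Theorems 4 and 5). Take $m$ random values of a random record, and let $Z$ be the number of records that share those values and the record's support size. The sanitizer estimates $Z$ with typical error $\sqrt{\Delta Z}$, where

$$\Delta=O\big(m^{4/3}(cvn\xi)^{1/3}\big)$$

if all records have at least $m^2$ non-null values. Without that hypothesis, $\sqrt m\,c^{4/3}$ replaces $m^{4/3}$. So the relative error is typically small where the attack leaves many more than $\Delta$ candidates.

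The error of private release is thereby bounded on both sides in terms of the linkage attack (Theorem 1, Corollary 6 and, for sparse databases, Theorem 7). For binary databases with $c,\xi\le n^{o(1)}$, the sanitizer reaches asymptotically two thirds of the largest order that can always be released (Corollary 8).

A gap remains. In exponential time, a known mechanism removes the factor $n^{1/3}$ (Theorem 11). We do not know whether this is possible in polynomial time.

### 1.1 Related Work

The analysis of [17] was also continued by Datta, Sharma and Sinha [5]. Like [16], that work gives sufficient conditions for an attack.

Marginals are a standard test case for differential privacy [7]. Private multiplicative weights [13] and the projection mechanism [18] need a number of records that grows like $\sqrt c$, but take time exponential in $c$. Roughly $\sqrt c$ records are necessary already for $m=1$, when $\delta=o(1/n)$ and $\varepsilon$ and the error are small constants [3, 20].

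Among faster algorithms, Thaler, Ullman and Vadhan [21] obtain worst-case error $\alpha$ with time and database size $c^{O(\sqrt m\log(1/\alpha))}$. Dwork, Nikolov and Talwar [8] use about $c^{m/4}$ records and time $c^{O(m)}$. For average error $\alpha$ on $m$-way conjunctions, the work of [12, 4, 10] gives $c^{O(\log(1/\alpha))}$. Fully polynomial algorithms are known when the query is a uniformly random subset of all the attributes [10, 14], but such queries have order about $c/2$. Microaggregation [1] is efficient, with an error that decays only logarithmically in $n$.

A binary table of order $m$ has $2^m$ cells, so an accurate table needs average error below $2^{-m}$ per cell. To our knowledge, no earlier polynomial-time sanitizer achieves this at order $\Omega(\log n)$ when $c=n^{\Omega(1)}$. Nor do we know an earlier bound for random $m$-way conjunctions that is polynomial in $c$, $m$ and $1/\alpha$ together. Relative error for general counting queries is available from [11], in time exponential in $c$.

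Our algorithm combines the tensor-train decomposition [19] with noisy principal component analysis [9]. The closest technical precedents are the iterated projections of Liu and Li [15] and of Diakonikolas and Kane [6]. They learn mixtures by keeping a subspace that nearly contains every component. Here the components are individuals, so we keep far fewer dimensions than there are components. The proof shows that their sum survives even when each one is mostly lost.

### 1.2 Organization of the Paper

Section 2 sets up the problem, and Section 3 derives a lower bound from the linkage attack. Sections 4.1 and 4.2 construct the sanitizer. Sections 4.3 to 4.5 treat sparse databases, binary databases and long tails. Section 4.6 considers unlimited running time.

## 2 Preliminaries

### 2.1 Motivation

Suppose an agency holds the answers of $n$ people to $c$ yes/no questions. A single table on $m$ questions is easy to protect: add a little noise to each cell. This destroys the cells containing one person, which are the ones a linkage attack exploits, and preserves the crowded cells.

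However, the agency does not know which table will be wanted. Each person appears in all $\binom cm$ tables, so independent noise must have size about $\binom cm^{1/2}$. When $c=n^{\Omega(1)}$, this exceeds $n$ at a constant order, although typical cells stay crowded until $m$ approaches $\log_2n$. We are interested in the orders between these two.

### 2.2 Definitions

We use the database model of [16]. The value set $\mathbb V$ has $v\ge2$ elements, including the null value $\perp$. A record is an element $y\in\mathbb V^c$, and $supp(y)$ is its set of non-null positions. We write $x\subseteq y$ if $x_i=y_i$ for all $i\in supp(x)$. The record $y|_S$ agrees with $y$ on $S$ and is null elsewhere.

A database $D$ has $n$ rows, counted with multiplicity. It is *$m$-supported* if every row has support size at least $m$. In that case $R$ denotes a uniformly random row, and $S$ a uniformly random $m$-subset of $supp(R)$. Throughout, $1\le m\le c$.

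**Definition 1.** *A* cell *is a pair $(s,x)$ with $m\le s\le c$, $x\in\mathbb V^c$ and $|supp(x)|=m$. A record $y$* falls in *this cell if $|supp(y)|=s$ and $x\subseteq y$. The* count *$N(s,x)$ is the number of rows that fall in it, and its* weight *is $\omega(s,x)=1/\big(n\binom sm\big)$.*

Sums without an index range over all cells. The cells in which a given record falls have total weight at most $1/n$. If $D$ is $m$-supported, then $\omega N$ is the distribution of $(|supp(R)|,R|_S)$, and we put $Z=N(|supp(R)|,R|_S)$.

**Definition 2.** *The* linkage probability *is $p_m(D)=\sum\omega\,\mathbf 1[N>0]$.*

For $m$-supported $D$ we have $p_m(D)=E[1/Z]$. As in [16, Theorem 11], this is the probability of finding the target's row by choosing uniformly among the rows in its cell.

Merener's algorithm $\hat A$ is not told the support size. With exact auxiliary information, it outputs a row of minimum support among those containing $R|_S$. We break ties uniformly, and let $\hat p_m(D)$ be the probability that it outputs the target's row. Then $\hat p_m\le p_m$, with equality if all supports have the same size.

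**Definition 3.** *For an estimate $\hat N$ of the counts,*

$$err(\hat N)=\sum\omega\,|\hat N-N|,\qquad \Delta(\hat N)=\sum\omega\,(\hat N-N)^2.$$

**Remark 1.** For $m$-supported $D$, $err(\hat N)$ is the $\ell_1$ error in the distribution $\omega N$. The mean of $(\hat N-Z)^2/Z$ at the target's cell is at most $\Delta(\hat N)$, which is the meaning of "typical error $\sqrt{\Delta Z}$". If $D$ has no null entries, only $s=c$ is needed, and $err$ is the average $\ell_1$ error of the $\binom cm$ tables of relative frequencies.

**Definition 4.** *A sanitizer $\mathcal M$ is $(\varepsilon,\delta)$-*private *if $P[\mathcal M(D)\in E]\le e^\varepsilon P[\mathcal M(D')\in E]+\delta$ for all events $E$ and all $D,D'$ that differ in one row.*

**Notation.** We assume $0<\varepsilon\le1$ and $0<\delta\le1/2$, and write $\xi=\ln(1/\delta)/\varepsilon^2$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for matrices. The Frobenius norm is $\|\cdot\|_F$. Running time is measured in real arithmetic, with Gaussian sampling and symmetric eigendecomposition as polynomial-cost operations.

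We use two published facts.

**Fact A** [2]. *Suppose an algorithm accesses $D$ only through $J$ adaptively chosen vector queries. Suppose that, with earlier answers fixed, each query changes by at most $b$ in Euclidean norm when one row changes. If every coordinate receives independent $\mathcal N(0,\tau^2)$ noise, the algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-private, where $\rho=Jb^2/(2\tau^2)$.*

In particular, $\tau^2=4Jb^2\xi$ gives $(\varepsilon,\delta)$-privacy.

**Fact B** [22, Theorem 5.32]. *A $k\times k$ matrix $G$ with independent $\mathcal N(0,\tau^2)$ entries satisfies $E\|G\|\le2\tau\sqrt k$.*

We also use the standard bound $\tau\sqrt{2\ln M}$ on the expected maximum of $M$ centered Gaussian variables with variance at most $\tau^2$.

## 3 A Theorem on What Cannot Be Released

A sanitizer could have one particular database built into it, so a lower bound must concern a family of databases. We use the family in which each individual may opt out. The argument is the usual two-point test for differential privacy.

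**Theorem 1.** *Fix a database $D$ and a record $z$, possibly all null. Form $D^*$ by replacing each row of $D$ with $z$, independently with probability $1/2$. Every $(\varepsilon,\delta)$-private sanitizer, run on $D^*$ and compared with the counts of $D^*$, satisfies*

$$E[err(\hat N)]\ge\frac{p_m(D)-1/n}{15}.$$

*Proof.* Take a cell in which some row $y$ of $D$ falls but $z$ does not. Such cells have total weight at least $p_m(D)-1/n$. Condition on the choices for all the other rows. The count is then some number $j$ if $y$ is replaced, and $j+1$ if it is kept.

Let $a$ be the probability that the estimate is at least $j+1/2$ when $y$ is replaced. Let $b$ be the probability that it is below $j+1/2$ when $y$ is kept. Privacy gives $1-b\le e^\varepsilon a+\delta$ and $1-a\le e^\varepsilon b+\delta$. Adding these, the expected absolute error in the cell is at least

$$\frac{a+b}4\ge\frac{1-\delta}{2(1+e^\varepsilon)}\ge\frac1{15}.$$

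Multiply by the weight and sum over these cells. □

## 4 Results

Two elementary lemmas come first. For $k>0$, let $\hat N^{(k)}$ equal $\hat N$ where $\hat N\ge k$, and $0$ elsewhere.

**Lemma 2.** *For every estimate $\hat N$ and every $k>0$,*

$$err(\hat N^{(k)})\le\sum\omega\min(N,2k)+\frac{2\Delta(\hat N)}k.$$

*Proof.* Fix a cell and put $f=|\hat N-N|$. We show that $|\hat N^{(k)}-N|\le\min(N,2k)+2f^2/k$.

If $\hat N\ge k$, the error is $f$. When $f\ge k/2$, it is at most $2f^2/k$. When $f<k/2$, we have $N>k/2>f$, so it is at most $\min(N,2k)$.

If $\hat N<k$, the error is $N$, and only the case $N>2k$ needs checking. There $f>N/2>k$, so $N<2f\le2f^2/k$. □

**Lemma 3.** *Let $m\le s$, $\mu=m/s$ and $a_s=\mu^{m/2}(1-\mu)^{(s-m)/2}$, with $0^0=1$.*

*(1) $\binom sm a_s^2\ge1/(e\sqrt m)$.*

*(2) If $s\ge m^2$, then $m!\binom sm\ge s^m/2$.*

*Proof.* (1) The sequence $g(j)=j!\,e^j/j^j$ is increasing, and Stirling's bound gives $g(m)\le e\sqrt m$. Hence

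$$\binom sm a_s^2=\frac{g(s)}{g(m)g(s-m)}\ge\frac1{e\sqrt m}.$$

(2) We have $\prod_{j<m}(1-j/s)\ge1-m(m-1)/(2s)\ge1/2$. □

### 4.1 New Sanitizer: Compressing One Factor at a Time

Suppose each record $y$ determines vectors $u_{y,1},\dots,u_{y,L}\in\mathbb R^d$ of norm at most 1, by a rule that does not depend on the other rows. We want to release

$$T=\sum_{y\in D}u_{y,1}\otimes\cdots\otimes u_{y,L}.$$

This tensor has $d^L$ entries, so it is never written down. Set

$$\tau^2=16(L+1)\xi,\qquad\lambda=(\tau^2dn)^{1/3},\qquad h=\lfloor n/\lambda\rfloor.$$

If $h=0$, we output $\hat T=0$. Otherwise we run the following algorithm.

**Algorithm $\mathcal C$.**

Input: the vectors $u_{y,t}$.

1. Put $h_0=1$, and $\phi_{y,0}=1$ for every row $y$.
2. For $t=1,\dots,L$:
   - Put $z_{y,t}=\phi_{y,t-1}\otimes u_{y,t}$ and $M_t=\sum_y z_{y,t}z_{y,t}^\top$.
   - Draw a matrix $G_t$ of the same size with independent $\mathcal N(0,\tau^2)$ entries. Put $\tilde M_t=M_t+(G_t+G_t^\top)/2$.
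   - Put $h_t=\min(h,dh_{t-1})$. Let the rows of $U_t$ be orthonormal eigenvectors for the $h_t$ largest eigenvalues of $\tilde M_t$.
   - Put $\phi_{y,t}=U_tz_{y,t}$.
3. Put $w=\sum_y\phi_{y,L}+g$, where $g$ has independent $\mathcal N(0,\tau^2)$ entries.

Output: $U_1,\dots,U_L$ and $w$.

Define $W_0=1$ and $W_t=U_t(W_{t-1}\otimes I_d)$. The output represents the tensor $\hat T=W_L^\top w$. To compute its entry at $(i_1,\dots,i_L)$, start from $\phi=1$, apply $\phi\leftarrow U_t(\phi\otimes e_{i_t})$ for $t=1,\dots,L$, and return $\langle w,\phi\rangle$.

**Theorem 4.** *Algorithm $\mathcal C$ is $(\varepsilon,\delta)$-private. Running it, and computing any entry of $\hat T$, take time polynomial in $n$, $d$ and $L$. For every database,*

$$E\|\hat T-T\|^2\le20\,L^{4/3}\,n\,(dn\xi)^{1/3}.$$

*Proof.* Since $\tau^2\le32L\xi$ and $6\cdot32^{1/3}<20$, it suffices to bound the error by $6Ln\lambda$. If $h=0$, then $\|T\|^2\le n^2\le n\lambda$ and we are done. So assume $\lambda\le n$. Since $\lambda\ge1$, every matrix that the algorithm forms has side at most $nd$. This gives the running time.

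*Privacy.* Each $U_t$ has orthonormal rows, so all $z_{y,t}$ and $\phi_{y,t}$ have norm at most 1. Once $U_1,\dots,U_{t-1}$ are fixed, $z_{y,t}$ depends only on $y$. Changing one row therefore changes $M_t$ by at most 2 in Frobenius norm. Likewise, it changes $\sum_y\phi_{y,L}$ by at most 2. The output is a function of the matrices $M_t+G_t$ and of $w$. Fact A applies with $J=L+1$ and $b=2$.

*Decomposing the error.* By induction, $W_t$ has orthonormal rows and

$$\phi_{y,t}=W_t(u_{y,1}\otimes\cdots\otimes u_{y,t}).$$

Let $\Pi_t=(W_t^\top W_t)\otimes I_{d^{L-t}}$. This is an orthogonal projection, and $\Pi_0=I$. We have $\hat T=\Pi_LT+W_L^\top g$, and $W_L^\top g$ lies in the range of $\Pi_L$. Thus

$$\|\hat T-T\|^2=\|g\|^2+\sum_{t=1}^L\langle T,(\Pi_{t-1}-\Pi_t)T\rangle.\tag{4.1}$$

Let $Q_t=I-U_t^\top U_t$ be the projection onto the directions discarded at step $t$. Then

$$\Pi_{t-1}-\Pi_t=\big[(W_{t-1}\otimes I_d)^\top Q_t(W_{t-1}\otimes I_d)\big]\otimes I_{d^{L-t}}.$$

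Write $b_{y,t}=u_{y,t+1}\otimes\cdots\otimes u_{y,L}$, with $b_{y,L}=1$. Let $X$ and $Y$ be the matrices with columns $z_{y,t}$ and $b_{y,t}$ respectively, indexed by the rows of $D$. Then $XX^\top=M_t$ and $\|Y\|_F^2\le n$. The $t$-th term of (4.1) equals

$$\Big\|\sum_y(Q_tz_{y,t})\otimes b_{y,t}\Big\|^2=\|Q_tXY^\top\|_F^2\le\|Q_tX\|^2\,\|Y\|_F^2\le n\,\|Q_tM_tQ_t\|.\tag{4.2}$$

*Bounding one step.* If $h_t=dh_{t-1}$, then $Q_t=0$. Otherwise $h_t=h$. The matrix $M_t$ is positive semidefinite with trace at most $n$, so its $(h+1)$-st eigenvalue is at most $n/(h+1)\le\lambda$. By Weyl's inequality, the $(h+1)$-st eigenvalue of $\tilde M_t$ is at most $\lambda+\|G_t\|$. Hence every unit vector $\zeta$ in the range of $Q_t$ satisfies

$$\zeta^\top M_t\zeta\le\zeta^\top\tilde M_t\zeta+\|G_t\|\le\lambda+2\|G_t\|.$$

The choice of $h$ gives $\tau^2hd\le\tau^2dn/\lambda=\lambda^2$. So Fact B gives $E\|G_t\|\le2\lambda$, and the expectation of (4.2) is at most $5n\lambda$.

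Finally, $E\|g\|^2\le h\tau^2\le\lambda^2\le n\lambda$. The expectation of (4.1) is therefore at most $(5L+1)n\lambda\le6Ln\lambda$. □

**Remark 2.** The essential step is (4.2). The total squared norm discarded from the individuals is the *trace* of $Q_tM_tQ_t$, which may be nearly $n$. The error in their sum depends only on its *largest eigenvalue*. The errors of different steps add, so nothing grows exponentially in $L$.

### 4.2 Releasing the Counts

Write $B=(cvn\xi)^{1/3}$.

**Theorem 5.** *For every $m\le c$ there are two $(\varepsilon,\delta)$-private sanitizers with the following guarantees. Each runs in time polynomial in $n$, $c$ and $v$, and any $\hat N(s,x)$ can be computed from its output in polynomial time.*

*(a) For every database, $E[\Delta(\hat N)]\le55\sqrt m\,(c+1)^{4/3}B$.*

*(b) If no row has support size in $[m,m^2)$, then $E[\Delta(\hat N)]\le40\,(m+1)^{4/3}B$.*

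*Proof.* Both apply Theorem 4 with $d=cv$, padding vectors with zeros where needed. Below, $s=|supp(y)|$.

(a) Take $L=c+1$. A record with $s<m$ gets zero vectors. For any other record, put $\mu=m/s$, $u_{y,1}=e_s$, and

$$u_{y,i+1}=\begin{cases}e_\perp&\text{if }y_i=\perp,\\ \sqrt{1-\mu}\;e_\perp+\sqrt\mu\;e_{y_i}&\text{otherwise.}\end{cases}$$

For a cell $(s,x)$, a row contributes $a_s$ to the entry $T(s,x_1,\dots,x_c)$ if it falls in the cell, and $0$ otherwise. So define $\hat N(s,x)=\hat T(s,x_1,\dots,x_c)/a_s$. By Lemma 3(1),

$$\Delta(\hat N)\le\frac{e\sqrt m}n\,\|\hat T-T\|^2.\tag{4.3}$$

Since $20e<55$, the claim follows.

(b) Take $L=m+1$. A record with $s<m^2$ gets zero vectors. Cells with $s<m^2$ get the estimate $0$, which is exact under the hypothesis. For any other record, put $u_{y,1}=e_s$ and

$$u_{y,2}=\dots=u_{y,m+1}=s^{-1/2}\sum_{i\in supp(y)}e_{(i,y_i)}.$$

A cell $(s,x)$ with $s\ge m^2$ corresponds to $m!$ entries of $T$, one for each ordering of the pairs $(i,x_i)$ with $i\in supp(x)$. Each of these entries equals $s^{-m/2}N(s,x)$. Different cells correspond to disjoint sets of entries.

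The sanitizer also publishes an independent, uniformly random ordering of the $c$ attributes. Define $\hat N(s,x)$ as $s^{m/2}$ times the entry of $\hat T$ that lists the pairs in this order. For each cell, the chosen entry is uniform among the $m!$ possibilities. Hence, by Lemma 3(2),

$$E[\Delta(\hat N)]\le\sup_{s\ge m^2}\frac{s^m}{n\,m!\binom sm}\cdot E\|\hat T-T\|^2\le\frac2n\,E\|\hat T-T\|^2.$$

Theorem 4 gives the stated bound. □

Privacy holds for all databases. Only the accuracy in (b) uses a hypothesis on supports.

**Corollary 6.** *Let $\Delta_0$ be an upper bound on $E[\Delta(\hat N)]$, such as those in Theorem 5. If $p_m(D)\le p$ and $k=\sqrt{\Delta_0/p}$, then*

$$E[err(\hat N^{(k)})]\le4\sqrt{\Delta_0\,p}.$$

*Proof.* In Lemma 2, $\sum\omega\min(N,2k)\le2k\,p_m(D)$. □

The threshold $k$ is applied after publication, so the sanitizer need not know $p$.

### 4.3 Sharper Bounds Under Sparsity

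Let

$$Sim(x,y)=\frac{|\{i:x_i=y_i\ne\perp\}|}{|supp(x)\cup supp(y)|}.$$

Following [16, 17], $D$ is *$(\sigma,q)$-sparse* if at most a fraction $q$ of its rows have similarity at least $\sigma$ with another row. For such databases, the error at order $m$ is bounded by the success probability of Merener's algorithm with some additional values.

**Theorem 7.** *Let $\sigma,\alpha\in(0,1)$, and suppose $E[\Delta(\hat N)]\le\Delta_0$ with $\Delta_0\ge1$. Put*

$$j=\left\lceil\frac{\ln(c^2\Delta_0/\alpha^4)}{\ln((1+\sigma)/(2\sigma))}\right\rceil,\qquad k=\Delta_0/\alpha.$$

*If $D$ is $(\sigma,q)$-sparse and $(m+j)$-supported, then*

$$E[err(\hat N^{(k)})]\le\hat p_{m+j}(D)+q+6\alpha.$$

*Proof.* Let $K=\Delta_0/\alpha^2$. We have

$$\sum\omega\min(N,2k)=E[\min(1,2k/Z)]\le P[Z\le K]+2\alpha,$$

and $2\Delta_0/k=2\alpha$. By Lemma 2, it remains to prove

$$P[Z\le K]\le\hat p_{m+j}(D)+q+2\alpha.\tag{4.4}$$

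Call a cell $(s,x)$ *masked* if $N(s',x)>(c/\alpha)N(s,x)$ for some $m\le s'<s$. Weights decrease with $s$, so the probability of a masked cell is at most $(\alpha/c)P[R|_S=x]$. Summing over $x$ and at most $c$ values of $s$, the target's cell is masked with probability at most $\alpha$.

Now fix a target $r$ with support size $s$, and a set $S$. Suppose that the cell is not masked, that $Z\le K$, and that $r$ has similarity below $\sigma$ with every other row. These conditions hold together with probability at least $P[Z\le K]-\alpha-q$.

Call another row a *rival* if it contains $r|_S$ and has support size at most $s$. There are at most $c^2K/\alpha$ rivals. If a rival shares $\psi$ non-null values with $r$, then $\psi<\sigma(2s-\psi)$. Thus $\psi/s<\gamma$, where $\gamma=2\sigma/(1+\sigma)$, as in [16, Lemma 2].

Extend $S$ by $j$ further random attributes of $supp(r)$. The result is a uniformly random $(m+j)$-subset. A given rival matches all the new values with probability

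$$\prod_{i=0}^{j-1}\frac{\max(\psi-m-i,\,0)}{s-m-i}\le\gamma^j.$$

So some rival survives with probability at most $c^2K\gamma^j/\alpha\le\alpha$. If none survives, $\hat A$ outputs the target's row. This proves (4.4). □

**Remark 3.** Replacing rows by null records only decreases $\sum\omega\min(N,2k)$, and it preserves the hypotheses of Theorem 5. For those sanitizers, the bounds of Corollary 6 and Theorem 7, computed for $D$, therefore hold for every $D^*$ of Theorem 1 with $z$ null. The upper and lower bounds concern the same family.

### 4.4 Applying the Sanitizer to Binary Databases

In this section every entry is 0 or 1, and none is null.

**Corollary 8.** *(1) For every $m\le c$, a polynomial-time $(\varepsilon,\delta)$-private sanitizer releases the $m$-way frequency tables with expected average $\ell_1$ error at most*

$$13\,m^2\,2^{m/2}\,(c\xi/n^2)^{1/6}.$$

*In particular, fix $a\in[0,2)$ and $\eta>0$. If $c\le n^{a+o(1)}$, $\xi\le n^{o(1)}$ and $m\le\big(\frac{2-a}3-\eta\big)\log_2n$, the error is at most $n^{-\eta/2+o(1)}$.*

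*(2) If $n\ge4$ and $\log_2n\le m\le c$, every $(\varepsilon,\delta)$-private sanitizer has expected average error at least $1/60$ on some binary database.*

*Proof.* (1) Use Theorem 5(b) if $c\ge m^2$, and Theorem 5(a) otherwise. In both cases $E[\Delta(\hat N)]\le101\,m^4B$, with $v=3$. The cells with $s=c$ have total weight $2^m/n$. By the Cauchy–Schwarz inequality, the expected error is at most $(101\,m^4B\,2^m/n)^{1/2}$, which gives the bound.

(2) For a uniformly random binary database, $E[Z]=1+(n-1)2^{-m}\le2$. By Jensen's inequality, some $D$ has $p_m(D)\ge1/2$. Apply Theorem 1 with $z$ the all-zero record. □

The next result uses the average-error setting of [10]. For $S\subseteq[c]$, let $F(S)=\frac1n\sum_y\prod_{i\in S}y_i$.

**Corollary 9.** *If $n\ge600\,m^4\sqrt{c\xi}/\alpha^3$, a polynomial-time $(\varepsilon,\delta)$-private sanitizer releases $\hat F$ with*

$$E[(\hat F(S)-F(S))^2]\le\alpha^2,$$

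*where the expectation is over the sanitizer and a uniformly random $m$-set $S$. If $m^2\le c$, the factor $m^4$ can be replaced by $m^2$.*

*Proof.* If $m^2\le c$, apply Theorem 4 with $L=m$, $d=c$ and $u_{y,t}=y/\sqrt c$. Every ordering of $S$ gives the entry $nc^{-m/2}F(S)$. Reading it in a random order, as in Theorem 5(b), gives mean square error at most

$$2n^{-2}E\|\hat T-T\|^2\le40\,m^{4/3}(c\xi/n^2)^{1/3}.$$

If $m^2>c$, take $L=c$, $d=2$, $\mu=m/c$ and $u_{y,i}=(\sqrt{1-\mu},\sqrt\mu\,y_i)$. The entry indexed by the indicator of $S$ is $na_cF(S)$. By Lemma 3(1), the mean square error is at most

$$e\sqrt m\,n^{-2}E\|\hat T-T\|^2\le70\,m^{5/2}(c\xi/n^2)^{1/3}.$$

In each case, the hypothesis on $n$ makes the bound at most $\alpha^2$. □

The proof uses only $|y_i|\le1$, so it covers parity queries as well.

### 4.5 Reducing the Dependence on *c* by Cutting the Tail

In [16], rare attributes make the attack cheaper. They also make sanitization cheaper, because a cell containing a rare value has a small count and can be omitted.

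The *popularity* of a pair $(i,a)$, with $a\ne\perp$, is the number of rows with $y_i=a$. Let $\pi_d$ be the $(d+1)$-st largest popularity, or 0 if there are at most $d$ pairs.

**Theorem 10.** *Fix integers $d\ge\bar s\ge m^2$. There is an $(\varepsilon,\delta)$-private sanitizer, running in time polynomial in $n,c,v,d$, with the following guarantee. If all support sizes lie in $[m^2,\bar s]$, then*

$$E[\Delta(\hat N)]\le\pi_d+O\Big(\sqrt{\bar s\,\xi\ln(cv)}+m^{4/3}(dn\xi)^{1/3}\Big).$$

*If also $\bar s\le n^2$, the choice $d=\lceil\bar s^{3/4}n^{1/2}\rceil$ gives $E[\Delta(\hat N)]=O\big(m^{4/3}\bar s^{1/4}\sqrt{n\xi\ln(cv)}\big)$.*

*Proof.* Treat rows with support size outside $[m^2,\bar s]$ as null. There are two stages, each $(\varepsilon/2,\delta/2)$-private, so their composition is $(\varepsilon,\delta)$-private.

First, release all popularities by Fact A with $b=\sqrt{2\bar s}$, and keep the $d$ pairs with the largest noisy values. The largest absolute noise $\nu$ satisfies $E[\nu]=O(\sqrt{\bar s\xi\ln(cv)})$. If a discarded pair has popularity $\pi$, then it and the $d$ kept pairs all have popularity at least $\pi-2\nu$. Hence $\pi\le\pi_d+2\nu$.

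Give the estimate 0 to every cell that uses a discarded pair. Such cells have $N\le\pi_d+2\nu$. Since $\sum\omega N=1$, they contribute at most $\pi_d+2\nu$ to $\Delta(\hat N)$.

Second, run the construction of Theorem 5(b), deleting the coordinates of the discarded pairs. All vectors now fit in $\mathbb R^d$ and still have norm at most 1. The entries for the remaining cells are unchanged. Those cells therefore contribute $O(m^{4/3}(dn\xi)^{1/3})$ in expectation.

The last assertion follows from $\pi_d\le n\bar s/d$. □

### 4.6 Allowing Exponential Time

For comparison, we apply the projection mechanism of Nikolov, Talwar and Zhang [18] to the same tensor. The mechanism and its analysis are theirs.

**Theorem 11.** *There is an $(\varepsilon,\delta)$-private sanitizer, not efficient in general, such that $E[\Delta(\hat N)]\le16\sqrt{mc\,\xi\ln v}$ for every database.*

*Proof.* Let $\Psi(y)$ be the tensor that record $y$ contributes in Theorem 5(a). Let $\mathcal K$ be the convex hull of the tensors $n\Psi(y)$ for $y\in\mathbb V^c$, so that $T\in\mathcal K$.

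Release $T+G$, where $G$ has independent $\mathcal N(0,16\xi)$ entries. This is private by Fact A. Let $\hat T$ be the point of $\mathcal K$ nearest to $T+G$. By convexity, $\|\hat T-T\|^2\le\langle G,\hat T-T\rangle$. Therefore

$$E\|\hat T-T\|^2\le n\,E\max_{y\in\mathbb V^c}\langle G,\Psi(y)\rangle\le4n\sqrt{2c\,\xi\ln v}.$$

Now apply (4.3). □

**Remark 4.** Fix $\sigma$ and $\alpha$, and let $c,v,\xi\le n^{o(1)}$. With Theorem 11, the shift $j$ in Theorem 7 is $o(\log n)$. With the polynomial-time sanitizer it is

$$\Big(\frac13+o(1)\Big)\frac{\ln n}{\ln((1+\sigma)/(2\sigma))}.$$

This is asymptotically one third of the number of values that [16, Theorem 8] shows to be sufficient for de-anonymization.

## 5 Conclusions

The success probability of the linkage attack controls the average error of private release from both sides. If it is large, every private sanitizer is inaccurate on some version of the database in which individuals have opted out. If it is small compared with the reciprocal of the bound in Theorem 5, a polynomial-time sanitizer is accurate, whatever the correlations between attributes. For binary data with $c\le n^{2-\Omega(1)}$ and $\xi\le n^{o(1)}$, this gives efficient private release at orders up to a constant multiple of $\log n$, which is the best possible order of magnitude.

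The results have three limitations. The error is averaged over attribute sets, so a particular table may be inaccurate. The output answers count queries but does not consist of synthetic records. The constants are too large to give a useful bound at the size of the Netflix data.

The main open question is whether the factor $n^{1/3}$ in Theorem 5 can be removed in polynomial time. For binary databases with $c,\xi\le n^{o(1)}$, that would close the gap between the orders $\frac23\log_2n$ and $\log_2n$.
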